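# Approximating the Natural Gradient of a Wide Perceptron Is as Hard as Solving General Linear Systems

Claude

*Autonomous unpublished manuscript*

The natural gradient of an n-m-1 perceptron with white gaussian inputs is known to cost $O(n)$ flops when the number $m$ of hidden neurons is fixed. Its dependence on $m$ is studied here. An arbitrary nonsingular linear system with $N$ nonzero coefficients is encoded in a perceptron with $m\le n=N^{1/2+o(1)}$. The solution can be read from any direction whose cosine with the natural gradient, in the Fisher metric, is at least a prescribed inverse polynomial. Finding such a direction in time $n^{4-\epsilon}$ would therefore give a subquadratic algorithm for all sparse linear systems. For the committee machine with error-function neurons, the rough and the accurate natural gradient are shown to have the same complexity exponent as a linear matrix equation with three terms.

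## 1 Introduction

Yang and Amari (1998) showed that the natural gradient (Amari, 1998) of an n-m-1 perceptron with white gaussian inputs takes $O(n)$ flops for fixed $m$. Each block of the Fisher information matrix is a multiple of the identity plus a matrix acting on the span of the weights. This leaves a linear system with about $m^2$ unknowns, described by only about $m^2$ numbers. We ask whether that system has further structure that makes it easy when $m$ is comparable to $n$.

Yang and Amari quote $O(m^4)$ flops for it, and $O(n^3)$ for a conjugate gradient method when $m=O(n)$. The procedures as described do not attain these figures. Block elimination uses on the order of $m^3$ products of $m\times m$ matrices, and a conjugate gradient step costs $O(n)$ only for bounded $m$.

We show that the remaining system can encode every linear system with $m^{2-o(1)}$ nonzero coefficients. This holds for every smooth nonaffine activation function with bounded derivatives. It also holds if one asks only for a small fraction of the steepest rate of descent. The best general bounds for sparse systems are quadratic, by conjugate gradients in exact arithmetic and by Kelner (2026) in bit operations. Unless they can be improved, the natural gradient requires time $m^{4-o(1)}$.

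Earlier work gives fast methods for special weights or modified metrics. Rattray and Saad (1999) inverted the Fisher information matrix in closed form for site-symmetric weights. Bernacchia, Lengyel, and Hennequin (2018) treated deep linear networks, and Martens and Grosse (2015) replaced the blocks by Kronecker products. On the negative side, Bhattacharjee, Campbell, and Shome (2026) proved that the natural gradient of a logistic model is NP-hard to approximate when the input distribution is described by a Boolean formula. In our setting the distribution is fixed, and the whole instance must be stored in the weights. To our knowledge, no hardness result was known for this setting. The use of general linear systems as a standard of hardness follows Kyng and Zhang (2020).

The model is described in section 2, and approximate natural gradients are defined in section 3. The main construction, in section 4, encodes a pair of matrix equations in a perceptron. It is applied to sparse systems in section 5.1 and to the complexity exponent of the committee machine in section 5.2. Section 6 states the conclusions and their limits.

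## 2 The Perceptron Model

We consider

$$z=f(x;\theta)+\xi,\qquad f(x;\theta)=\sum_{\mu=1}^m a_\mu\varphi(w_\mu^Tx+b_\mu),\tag{2.1}$$

where $x\sim N(0,I_n)$, the noise $\xi\sim N(0,\sigma^2)$ is independent of $x$, and $m\le n$. All networks constructed below have $a_\mu=1$ and $b_\mu=0$. These parameters are frozen in the committee machine and trainable in the full perceptron. Sections 4 and 5.1 cover both cases.

Assume that $\varphi$ is smooth and not affine, and that its derivatives of orders 1 through 5 are bounded. Examples are the error function, tanh, the logistic function, softplus, and GELU. Then $\varphi'''$ is not identically zero, and we fix a rational $t_0$ with $\varphi'''(t_0)\ne0$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, a matrix, or a tuple of matrices. For a function of $x$, it denotes the gaussian $L^2$ norm. Constants $C$ depend only on $\varphi$. Given an integer $K\ge2$, a quantity is called *moderate* if its magnitude is at most $K^{O(1)}$.

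## 3 Fisher Metric and Approximate Natural Gradients

A direction $V=(v_1,\dots,v_m,\dot a,\dot b)$ in the parameter space changes the output at the rate

$$f_V(x)=\sum_{\mu=1}^m\big[\dot a_\mu\varphi(w_\mu^Tx)+(v_\mu^Tx+\dot b_\mu)\varphi'(w_\mu^Tx)\big].\tag{3.1}$$

For the committee machine, $\dot a=\dot b=0$. The Fisher information matrix is $A/\sigma^2$, where $V^TAV=\|f_V\|^2$.

We specify a training example by its input $x_t$ and its error $e_t=f(x_t;\theta)-z_t$. For a batch of $T$ examples, the gradient of half the mean squared error is

$$g=\frac1T\sum_{t=1}^T e_t\frac{\partial f}{\partial\theta}(x_t;\theta).$$

The natural gradient $A^{-1}g$ maximizes $|g^TV|/\|f_V\|$, and the maximum is $(g^TA^{-1}g)^{1/2}$. The fraction of this maximum attained by a direction $V\neq0$ is

$$\cos(V)=\frac{|g^TV|}{\|f_V\|\,(g^TA^{-1}g)^{1/2}}.\tag{3.2}$$

This is the absolute cosine of the angle between $V$ and $A^{-1}g$ in the Fisher metric.

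## 4 Encoding Matrix Equations in a Perceptron

Let $X=(X_1,\dots,X_s)$ be unknown $d\times d$ matrices. Consider the pair of equations

$$\sum_{l=1}^s L_lX_l=0,\qquad \sum_{l=1}^s X_lR_l=0,\tag{4.1}$$

where $L_l\in\mathbb Z^{D\times d}$, $R_l\in\mathbb Z^{d\times D}$, and $D\le 2sd$. We call the pair *$K$-stable* if the following conditions hold:

1. It has a solution $X^*$ with $(X_1^*)_{11}=1$.
2. The numbers $s,d,\|L\|,\|R\|,\|X^*\|$ are at most $K$.
3. Every $X$ with $(X_1)_{11}=1$ satisfies

$$\|X-X^*\|\le K\Big(\Big\|\sum_lL_lX_l\Big\|+\Big\|\sum_lX_lR_l\Big\|\Big).\tag{4.2}$$

The idea of the encoding is that a small cluster of neurons can represent a quadratic form. Moving the cluster multiplies this form by an arbitrary linear form. A direction is short in the Fisher metric only if the resulting cubic terms nearly cancel, and we choose the forms so that cancellation means equation 4.1.

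Two familiar devices are used. One is the formation of products by Taylor expansion of a few neurons (Lin, Tegmark, & Rolnick, 2017). The other is the relation between gaussian-input networks and third-order tensors (Janzamin, Sedghi, & Anandkumar, 2015).

**4.1 The Network and the Examples.** Put

$$m=16sd,\qquad \Lambda=C_0K^5,\qquad U=3\Lambda K,\qquad \rho=\frac1{C_0mU^3},\tag{4.3}$$

where $C_0$ is a sufficiently large integer depending on $\varphi$. The constants in lemmas 1 through 4 do not depend on $C_0$.

Name the input coordinates

$$x_0;\quad \zeta_1,\dots,\zeta_s,\zeta_L,\zeta_R;\quad \alpha_1,\dots,\alpha_d;\quad \beta_1,\dots,\beta_d;\quad \gamma_0,\dots,\gamma_D;\quad \delta_1,\dots,\delta_D;\quad \eta_1,\dots,\eta_m.$$

Their number satisfies $m\le n\le2m$. We identify a linear form with its coefficient vector, and write $v[\beta_j]$ for the coefficient of $\beta_j$ in $v$.

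For $l\le s$ and $i,j\le d$, define $2sd$ quadratic forms:

$$\begin{aligned}
Q_{li}&=(\Lambda\zeta_l)\,\alpha_i+\zeta_L\Big(\mathbf 1_{\{l=i=1\}}\gamma_0+\Lambda\sum_{k=1}^D(L_l)_{ki}\gamma_k\Big),\\
Q'_{lj}&=(\Lambda\zeta_l)\,\beta_j+\zeta_R\Big(\Lambda\sum_{k=1}^D(R_l)_{jk}\delta_k\Big).
\end{aligned}\tag{4.4}$$

Each is written as $Q=p_1p_2+p_3p_4$, with four linear forms in disjoint sets of variables.

Assign to each $Q$ a group of eight neurons, one for each sign vector $\varepsilon\in\{\pm1\}^4$ with $\varepsilon_1\varepsilon_2=\varepsilon_3\varepsilon_4$. We write $\mu\in Q$ for membership in this group, and set

$$u_\mu=\sum_{k=1}^4\varepsilon_kp_k,\qquad \chi_\mu=\varepsilon_1\varepsilon_2,\qquad w_\mu=x_0+\rho u_\mu+\rho^3\eta_\mu.\tag{4.5}$$

Then $\|u_\mu\|+1\le U$, so every weight vector is within $\rho U\le1/K$ of the unit vector $x_0$. Summing over the signs gives the polynomial identities

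$$\sum_{\mu\in Q}\chi_\mu=0,\qquad \sum_{\mu\in Q}\chi_\mu u_\mu=0,\qquad \sum_{\mu\in Q}\chi_\mu u_\mu^2=16Q.\tag{4.6}$$

The batch consists of eight examples. Their inputs have $x_0=t_0$, $(\zeta_L,\gamma_0,\beta_1)\in\{\pm1\}^3$, and all other coordinates zero. The error of an example is the product $\zeta_L\gamma_0\beta_1$.

From a direction $V$ we read two tuples of matrices:

$$X_l(V)_{ij}=\sum_{\mu\in Q_{li}}\chi_\mu v_\mu[\beta_j],\qquad Y_l(V)_{ij}=-\sum_{\mu\in Q'_{lj}}\chi_\mu v_\mu[\alpha_i].\tag{4.7}$$

**4.2 Structure of the Fisher Metric.** The first lemma shows that the gradient measures a single entry of $X(V)$.

**Lemma 1.** *For every $V$, we have $g^TV=\lambda X_1(V)_{11}$, where $\lambda=\rho^2\varphi'''(t_0)+O(\rho^3)\ne0$.*

The proof of lemma 1 is in appendix A. The next two lemmas show that the solution gives a short direction, and that short directions nearly solve the equations.

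**Lemma 2.** *There is a direction $V^\circ$ with $\dot a=\dot b=0$ such that $X(V^\circ)=X^*$ and $\|f_{V^\circ}\|\le CK\rho^2$.*

The proof of lemma 2 is in appendix B.

**Lemma 3.** *There are numbers $\tau_Q=1+O(\rho U)$, one for each group, with the following property. Given $V$, form $V'$ by multiplying $v_\mu$ by $\tau_Q$ for $\mu\in Q$. Then $X'=X(V')$ and $Y'=Y(V')$ satisfy*

$$\|X'-Y'\|+\Big\|\sum_lL_lX_l'\Big\|+\Big\|\sum_lY_l'R_l\Big\|\le\frac{C\|f_V\|}{\Lambda\rho^2}.\tag{4.8}$$

The proof of lemma 3 is in appendix C.

**Lemma 4.** *All eigenvalues of $A$ lie between $\rho^{18}/(Cm)$ and $Cm$.*

The proof of lemma 4 is in appendix D.

**Theorem 1.** *Suppose that the pair 4.1 is $K$-stable. The perceptron above has $m=16sd$ and $n\le2m$. Its weights are rational, with moderate numerators and a moderate common denominator. The norms of $A$ and $A^{-1}$ and the number $1/\|g\|$ are moderate. Every direction with $\cos(V)\ge1/K$ satisfies*

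$$\left\|\frac{X(V)}{X_1(V)_{11}}-X^*\right\|\le\frac1K.\tag{4.9}$$

**Proof.** The size bounds follow from equation 4.3 and lemmas 1 and 4.

Let $\cos(V)\ge1/K$. By lemma 1, $X_1(V)_{11}\ne0$, and we scale $V$ so that this entry is 1. Then $g^TV=g^TV^\circ$. Since $\cos(V^\circ)\le1$, lemma 2 gives

$$\|f_V\|\le K\|f_{V^\circ}\|\le CK^2\rho^2.$$

The left side of equation 4.8 is therefore at most $CK^2/\Lambda$. Since $\|R\|\le K$, it follows that $\|\sum_lX_l'R_l\|\le CK^3/\Lambda$.

We have $(X_1')_{11}=\tau_{Q_{11}}\ge1/2$. Applying equation 4.2 to $X''=X'/(X_1')_{11}$ gives

$$\|X''-X^*\|\le CK^4/\Lambda.$$

Each entry of $X(V)$ is read from a single group, so it equals the corresponding entry of $X''$ times $1+O(\rho U)$. Hence

$$\|X(V)-X^*\|\le \frac{CK^4}{\Lambda}+CK\rho U\le\frac{2C}{C_0K},$$

which is at most $1/K$ for large $C_0$. ∎

## 5 Consequences for Complexity

Each problem instance below comes with an integer $K\geq2$. It bounds the size of the instance, the numerators and a common denominator of the data, and the operator norm of the inverse of the coefficient matrix. For a perceptron this matrix is $A$, and for a batch of examples $K$ also bounds $1/\|g\|$.

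To solve a system means to find its solution within $1/K$. Time is counted in bit operations on a random access machine, and $\tilde O$ hides powers of $\log K$.

**5.1 Sparse Linear Systems.** A *matrix program* of order $d$ and length $s$ computes $d\times d$ matrices $X_1,\dots,X_s$. The input is $X_1$ and the output is $X_s$. Each step has one of the forms

$$X_k=\sum_{l<k}L_{kl}X_l\qquad\text{or}\qquad X_k=\sum_{l<k}X_lR_{kl},$$

with integer coefficient matrices. The *gain* of the program is the least $G$ such that adding any matrix $Z$ to one $X_l$, and executing the later steps, changes every $X_k$ by at most $G\|Z\|$. A program is moderate if its order, length, coefficients, and gain are moderate.

**Lemma 5.** *Let a moderate program of order $d$ and length $s$ compute an invertible map $\mathcal T$ whose inverse has moderate norm. Let $B$ be a moderate integer matrix. Then there is a $K^{O(1)}$-stable pair with $s+O(\log d)$ unknown matrices of order $d$, one of whose solution matrices is $\mathcal T^{-1}(B)$.*

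The pair is given explicitly in appendix E.

**Lemma 6.** *Let $d_0\ge2$ be a moderate power of two. Let $\mathcal M$ be a linear map on $d_0\times d_0$ matrices with at most $d_0^2$ nonzero coefficients, all moderate integers. There is a moderate program of order $d_02^{O(\sqrt{\log d_0})}$ and length $2^{O(\sqrt{\log d_0})}$ that applies $\mathcal M$ to the upper left corner of its input and returns zero elsewhere. Its order depends only on $d_0$, and it can be constructed in time $\tilde O(d_0^{2+o(1)})$.*

The proof of lemma 6, which uses classical tools, is in appendix F.

**Theorem 2.** *Let $My=r$ be a nonsingular integer system with $N$ nonzero coefficients and bound $K$. In time $\tilde O(N^{1+o(1)})$ one can construct a perceptron with*

$$m\le n\le2m\le\sqrt N\,2^{O(\sqrt{\log N})}$$

*and eight examples, forming an instance with bound $K^{O(1)}$. From any $V$ with $\cos(V)\ge1/K$, one obtains $M^{-1}r$ within $1/K$. Each component of the answer is a ratio of two signed sums of eight components of $V$.*

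**Proof.** Take the least power of two $d_0\geq 2$ with $d_0^2\ge N$. The dimension of $M$ is at most $N$, so the components of a vector can be stored at fixed positions of a $d_0\times d_0$ matrix. Let $\mathcal M$ apply $M$ at these positions, let $\mathcal J$ be the projection onto them, and let $B$ store $r$.

By lemma 6, both maps have short moderate programs of the same order. Hence so does

$$\mathcal T=\mathcal M+\mathrm{Id}-\mathcal J,$$

which is the direct sum of $M$ and an identity. Apply lemma 5 and then theorem 1, with a bound $K^{O(1)}\ge K$. The answer is read from equations 4.7 and 4.9. Writing the weights takes time $\tilde O(mn)$. ∎

**Corollary 1.** *Fix $c>0$ and $\nu\ge2$. Suppose that either of the following tasks can be done in time $\tilde O(n^\nu)$ for all $m\le n$:*

1. *Computing the natural gradient of a single example.*
2. *Finding a direction with $\cos(V)\ge n^{-c}$ for a batch of eight examples.*

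*Then every nonsingular linear system with $N$ nonzero coefficients can be solved in time $\tilde O(N^{\nu/2+o(1)})$.*

**Proof.** For the second task, enlarge $K$ polynomially in theorem 2 so that $K\ge n^c$. The second task reduces to eight calls to the first, because the natural gradient of a batch is the average of those of its examples. Accuracy $K^{-O(1)}$ suffices, since $A$, $A^{-1}$, and $1/\|g\|$ are moderate. ∎

Thus a method with the $O(n^3)$ cost of inverting Kronecker factors, and any inverse polynomial guarantee on its cosine, would solve all sparse systems in time $\tilde O(N^{3/2+o(1)})$.

**5.2 Committee Machine.** Now take $\varphi(t)=\mathrm{erf}(t/\sqrt2)$. The *exponent* of a problem is the infimum of the $\nu$ for which it can be solved, with the output written in full, in time $\tilde O(\text{size}^{\nu})$. Bounded-error randomization is allowed. We compare four exponents:

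- $\omega_G$, for the natural gradient of one example in the committee machine, with size $n$.
- $\omega_c$, for the second task of corollary 1 in the same machine.
- $\omega_S$, for sparse systems, with size $N$.
- $\omega_T$, for the following equation in $d\times d$ matrices, with size $d$:

$$P_1X+XP_2+P_3XP_4=B.\tag{5.1}$$

Without its third term, equation 5.1 is the Sylvester equation, which has classical cubic algorithms (see Simoncini, 2016). Let $\omega$ be the exponent of matrix multiplication over the rationals.

**Theorem 3.** *For every $c>0$,*

$$2\omega_S\le\omega_c=\omega_G=\omega_T\le\omega\,\omega_S.$$

**Proof.** The output sizes give $\omega_c,\omega_G,\omega_T\ge2$ and $\omega_S\ge1$, so the costs of the reductions below are absorbed. Corollary 1 and its proof give $2\omega_S\le\omega_c\le\omega_G$.

*The bound $\omega_T\le\omega_c$.* After denominators are cleared, the left side of equation 5.1 has a moderate program of constant length. Lemma 5 and theorem 1 encode the equation in a committee machine with $n=O(d\log d)$.

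*The bound $\omega_G\le\omega_T$.* Put $q_{ij}=w_i^Tw_j$ and $\Delta_{ij}=(1+q_{ii})(1+q_{jj})-q_{ij}^2\ge1$. The blocks of $A$ are (Rattray & Saad, 1999, equation 6)

$$A_{ij}=\frac{2}{\pi\sqrt{\Delta_{ij}}}\left[I-\frac{(1+q_{jj})w_iw_i^T+(1+q_{ii})w_jw_j^T-q_{ij}(w_iw_j^T+w_jw_i^T)}{\Delta_{ij}}\right].$$

With $W=[w_1,\dots,w_m]$ and $V=[v_1,\dots,v_m]$, the matrix $A$ therefore acts as

$$V\mapsto VF+W\,\mathcal E(W^TV).\tag{5.2}$$

Here $F$ is an $m\times m$ matrix, and $\mathcal E$ is a linear map with at most $4m^2$ nonzero coefficients.

Round $F$, $\mathcal E$, and the gradient to $O(\log K)$ bits, and clear denominators. Since $A^{-1}$ is moderate, this changes the solution by as small an inverse power of $K$ as we wish. Apply lemma 6 to $\mathcal E$, and extend the map 5.2 by the identity on unused positions, as in theorem 2. It remains to solve $\mathcal T(X_1)=B$, where $\mathcal T$ has a moderate inverse and a moderate program of order $n^{1+o(1)}$ and length $s=n^{o(1)}$.

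The equation $X_s=B$ and the $s-1$ steps of the program form a square system

$$\sum_lC_{kl}X_lD_{lk}=H_k,\qquad k=1,\dots,s.$$

Its operator $\mathcal S$ has a moderate inverse. Indeed, for any right side, forward substitution and the gain bound reduce it to one equation for $\mathcal T(X_1)$.

In equation 5.1 take the block matrices

$$P_1=-P_2=\Theta\,\mathrm{diag}(I,2I,\dots,sI),\qquad P_3=[C_{kl}],\qquad P_4=[D_{kl}],$$

with right side $\mathrm{diag}(H_1,\dots,H_s)$. Split the unknown into its diagonal and off-diagonal blocks. The operator becomes

$$\begin{bmatrix}\mathcal S&\mathcal B_{12}\\ \mathcal B_{21}&\Theta\mathcal D+\mathcal B_{22}\end{bmatrix}.$$

The $\mathcal B_{ij}$ are moderate and independent of $\Theta$. The map $\mathcal D$ multiplies block $(k,l)$ by $k-l$, so its inverse has operator norm at most 1.

For a sufficiently large moderate $\Theta$, the Schur complement of $\mathcal S$ has an inverse of norm at most $2/\Theta$. The whole operator then has a moderate inverse, and the diagonal blocks of its solution are within $K^{O(1)}/\Theta$ of $\mathcal S^{-1}H$. This instance of equation 5.1 has size $n^{1+o(1)}$.

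*The bound $\omega_T\le\omega\,\omega_S$.* A recursive bilinear multiplication algorithm evaluates the left side of equation 5.1 by a circuit that is linear in $X$. It has $O(d^{\omega+\epsilon})$ gates of fan-in two and depth $O(\log d)$. On each path, at most two multipliers depend on the $P_i$. These are moderate, and the others are bounded rational constants.

Introduce one unknown for each input and each gate, and equate the outputs to $B$. This system has $O(d^{\omega+\epsilon})$ nonzero coefficients. Forward substitution again shows that its inverse is moderate. ∎

Kelner (2026) solves systems of dimension $N_0$ with $N$ nonzero coefficients in $NN_0$ bit operations, up to logarithmic factors, so $\omega_S\le2$. Also $\omega\le9/4$ (OpenAI, 2026). If $\omega_S=2$, theorem 3 places the common exponent between $4$ and $9/2$. If $\omega=2$, that exponent is exactly $2\omega_S$.

## 6 Conclusion

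White gaussian inputs make the natural gradient cheap in the input dimension, but the system left in the span of the weights is as hard as a general sparse system of almost the same size. This remains true for very rough approximations of the steepest direction. For the error-function committee machine, the rough and accurate problems have the same exponent as a three-term matrix equation.

The reductions are unconditional. The lower bound $m^{4-o(1)}$ depends on the unproved hypothesis $\omega_S=2$. It is also a worst-case bound. The hard weights lie near the symmetric configuration $w_1=\dots=w_m$, and $A$ has a large, though polynomially bounded, condition number $\kappa$. Some ill conditioning is necessary, since the ordinary gradient always has cosine at least $\kappa^{-1/2}$. We make no claim about typical training trajectories, strongly damped metrics, or nonsmooth activations.

## Appendix A: Proof of Lemma 1

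Define

$$\Phi(w,b)=\frac18\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3\,\varphi\big(b+t_0w[x_0]+\varepsilon_1w[\zeta_L]+\varepsilon_2w[\gamma_0]+\varepsilon_3w[\beta_1]\big).$$

Then $g$ is the gradient of $\sum_\mu a_\mu\Phi(w_\mu,b_\mu)$. The function $\Phi$ vanishes whenever one of $w[\zeta_L]$, $w[\gamma_0]$, and $w[\beta_1]$ is zero.

For $\mu\notin Q_{11}$, at least two of these coordinates are zero. Thus $\Phi$ and all its first partial derivatives vanish there.

For $\mu\in Q_{11}$, we have $w_\mu[\beta_1]=0$, so only the derivative in that coordinate survives. The other two coordinates are $\pm\rho$, with product $\chi_\mu\rho^2$. The derivative is therefore $\chi_\mu\lambda$, where

$$\lambda=\tfrac14\big[\varphi'(t_0+2\rho)-2\varphi'(t_0)+\varphi'(t_0-2\rho)\big]=\rho^2\varphi'''(t_0)+O(\rho^3).$$

The lemma follows from equation 4.7.

## Appendix B: Proof of Lemma 2

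Define $V^\circ$ by

$$v_\mu=\frac{\chi_\mu}8\sum_j(X_l^*)_{ij}\beta_j\quad(\mu\in Q_{li}),\qquad v_\mu=-\frac{\chi_\mu}8\sum_i(X_l^*)_{ij}\alpha_i\quad(\mu\in Q'_{lj}).$$

Then $X(V^\circ)=X^*$. Regarding $u_\mu$ as a linear function of the input, Taylor's formula gives

$$\varphi'(w_\mu^Tx)=\varphi'(x_0)+\rho\varphi''(x_0)u_\mu+\tfrac12\rho^2\varphi'''(x_0)u_\mu^2+O\big(\rho^3(1+|u_\mu|+|\eta_\mu|)^3\big).$$

By equation 4.6,

$$f_{V^\circ}=\rho^2\varphi'''(x_0)\sum_{l,i,j}(X_l^*)_{ij}\big(\beta_jQ_{li}-\alpha_iQ'_{lj}\big)+\mathcal R.$$

The Cauchy-Schwarz inequality and gaussian moment bounds give

$$\|\mathcal R\|\le C\rho^3U^3\sum_\mu\|v_\mu\|\le C\rho^3U^3mK\le CK\rho^2.$$

Substitute equation 4.4 into the main term. The monomials $\zeta_l\alpha_i\beta_j$ cancel. Those containing $\gamma_k$ or $\delta_k$ with $k\ge1$ vanish by equation 4.1. What remains of the sum is $\zeta_L\gamma_0\sum_j(X_1^*)_{1j}\beta_j$, whose norm is at most $K$. Hence $\|f_{V^\circ}\|\le CK\rho^2$.

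## Appendix C: Proof of Lemma 3

Let $h$ range over the monomials

$$\zeta_l\alpha_i\beta_j,\qquad \zeta_L\gamma_k\beta_j,\qquad \zeta_R\alpha_i\delta_k\qquad(1\le k\le D).$$

A neuron in a group $Q_{li}$ has no weight on any $\beta$, any $\delta$, or $\zeta_R$. A neuron in a group $Q'_{lj}$ has no weight on any $\alpha$, any $\gamma$, or $\zeta_L$. Therefore $h(w_\mu)=0$ for all $h$ and $\mu$.

Put $c_h(V)=\sum_\mu\nabla h(u_\mu)^Tv_\mu$. A neuron contributes only if $u_\mu$ involves two of the three variables of $h$. The product of those two coefficients is $\chi_\mu$ times the corresponding coefficient of its quadratic form. For the three types of monomial, $c_h(V)$ thus equals, respectively,

$$\Lambda\big(X_l(V)-Y_l(V)\big)_{ij},\qquad \Lambda\Big(\sum_lL_lX_l(V)\Big)_{kj},\qquad -\Lambda\Big(\sum_lY_l(V)R_l\Big)_{ik}.\tag{C.1}$$

The functions $\psi_h=\varphi'''(x_0)h(x)$ are orthogonal, with common squared norm $\Gamma_0=E[\varphi'''(x_0)^2]>0$. Gaussian integration by parts in the three variables of $h$ gives

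$$E[\psi_h\,a\varphi(w^Tx+b)]=a\,h(w)\,\Gamma(w,b),\qquad \Gamma(w,b)=E[\varphi'''(x_0)\varphi'''(w^Tx+b)].\tag{C.2}$$

The number $\Gamma(w_\mu,0)$ depends only on $w_\mu[x_0]=1$ and $\|w_\mu\|$. The norm is constant within a group, because $p_1,\dots,p_4$ involve disjoint variables. We may therefore set $\tau_Q=\Gamma(w_\mu,0)/\Gamma_0$ for $\mu\in Q$. Since $\varphi'''$ is bounded and Lipschitz, $\tau_Q=1+O(\rho U)$.

Differentiate equation C.2 at each neuron in the direction $V$. Because $h(w_\mu)=0$, only the derivative of $h$ contributes. Also $\nabla h(w_\mu)=\rho^2\nabla h(u_\mu)$. We obtain the exact identity

$$E[\psi_hf_V]=\rho^2\Gamma_0\,c_h(V').$$

Bessel's inequality now gives $\rho^4\Gamma_0\sum_hc_h(V')^2\le\|f_V\|^2$. Together with equation C.1, this proves equation 4.8.

## Appendix D: Proof of Lemma 4

Since $1\le\|w_\mu\|\le2$ and $\varphi'$ is bounded, equation 3.1 gives $\|f_V\|^2\le Cm\|V\|^2$.

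For the lower bound, we first show that $\varphi''(t)$, $\varphi'''(t)$, and $t\varphi'''(t)$ are linearly independent. Suppose that $k_1\varphi''+(k_2+k_3t)\varphi'''=0$ is a nontrivial relation. If $k_3=0$, then $\varphi''$ is a constant multiple of an exponential $e^{kt}$. If $k_3\neq0$, it is a constant multiple of a power of $|t+k_2/k_3|$ on each side of $-k_2/k_3$. No such exponential is integrable on the line, and no such power is integrable on the whole half-line. As $\varphi'$ is bounded, we get $\varphi''=0$, a contradiction.

Fix $\mu$, and omit this index from $w,v,\dot a,\dot b,\eta$. The terms of equation 3.1 from all other neurons are affine in $\eta$. Hence $\partial_\eta^2f_V=\rho^6H$, where

$$H=\tilde a\,\varphi''(w^Tx)+(v^Tx+\dot b)\varphi'''(w^Tx),\qquad \tilde a=\dot a+2\rho^{-3}v[\eta].$$

Put $P^2=\tilde a^2+\dot b^2+\|v\|^2$. Write $v=kw+v^\perp$ with $v^\perp\perp w$, and let $t=w^Tx$. Then

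$$\|H\|^2=E\big[(\tilde a\varphi''(t)+(kt+\dot b)\varphi'''(t))^2\big]+\|v^\perp\|^2E[\varphi'''(t)^2]\ge P^2/C.$$

The inequality follows from the linear independence and the compactness of the range $1\le\|w\|\le2$.

Two integrations by parts give

$$\rho^6\|H\|^2=E\big[f_V\,(\eta-\partial_\eta)^2H\big]\le C\|f_V\|P.$$

Thus $P\le C\rho^{-6}\|f_V\|$. Moreover $|\dot a|\le3\rho^{-3}P$. Summing over the neurons yields $\|V\|^2\le Cm\rho^{-18}\|f_V\|^2$.

## Appendix E: Proof of Lemma 5

Let $E_{11}$ be the matrix whose only nonzero entry is a 1 at position $(1,1)$, and let $S$ be the nilpotent lower shift. Begin with an unknown $X_1$ and the equations

$$(I-E_{11})X_1=0,\qquad X_1(I-E_{11})=0.$$

Starting from $X_1$, apply the maps

$$Z\mapsto Z+S^{2^j}Z(S^T)^{2^j},\qquad 0\le j<\lceil\log_2d\rceil,$$

and then multiply on the left by $B$. The doubling steps take $E_{11}$ to $I$. This is therefore a moderate program of length $O(\log d)$ taking $E_{11}$ to $B$.

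Run the program for $\mathcal T$ on a new unknown $Y$, and equate the outputs of the two programs. Regard every intermediate matrix as an unknown and every step as an equation. Each equation multiplies its unknowns on one side only. Stacking the equations of each kind, and padding with zeros, gives a pair of the form 4.1. There is one more matrix equation than there are unknown matrices, so the bound on $D$ holds.

The pair has a moderate solution with $X_1=E_{11}$ and $Y=\mathcal T^{-1}(B)$. Suppose that $(X_1)_{11}=1$ and that all residuals have norm at most $\epsilon$. Then $\|X_1-E_{11}\|\le2\epsilon$. The gain bounds give $\|\mathcal T(Y)-B\|\le K^{O(1)}\epsilon$. Hence $Y$, and then every other unknown, is within $K^{O(1)}\epsilon$ of its exact value. This proves stability.

## Appendix F: Proof of Lemma 6

We allow a step of a program to call another program on an earlier matrix. Suppose that the outer program has gain $G$ when calls count as single steps, and that the called programs have gain at most $G'$. The expanded program has gain at most $GG'^2$, because a perturbation leaves a call only through its output and enters one only through its input. We nest calls to a bounded depth, so it is enough to check that the gain is moderate at each level.

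*Masks.* Put $t=\lceil\sqrt{\log_2d_0}\,\rceil$ and $q=2^t$. Label the rows and columns by the points of $\{-q,\dots,2q\}^t$, choosing the first $d_0$ labels from $\{0,\dots,q-1\}^t$. The order is $d=(3q+1)^t\le16^td_0$.

For $0\le r\le tq^2$, let $\mathcal K_r$ keep the entries $(i,j)$ with $\|i-j\|^2=r$ and erase the others. Let $\Pi_{k,a}$ be the diagonal projection onto the labels whose $k$th coordinate is $a$. Set $Z_{0,0}=X$ and $Z_{0,r}=0$ for $r>0$. Omitting terms with a negative index, define

$$Z_{k,r}=\sum_{a,b}\Pi_{k,a}\,Z_{k-1,\,r-(a-b)^2}\,\Pi_{k,b}.$$

Then $Z_{t,r}=\mathcal K_r(X)$. This program has length $O(t^2q^4)=2^{O(t)}$. Its gain is 1, since each entry stays in its position and follows at most one route.

*Entrywise products.* We use the observation of Behrend (1946) that a sphere contains no three-term progression. The extraction of independent products from a matrix product by such devices goes back to Ruzsa and Szemerédi (1978), Strassen (1987), and Coppersmith and Winograd (1990).

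Let $H$ be a moderate integer $d_0\times d_0$ matrix. For corner labels $i,j$ with $\|i-j\|^2=r$, set

$$(L_r)_{2j-i,\,i}=H_{ij},\qquad (L_r')_{i,\,2j-i}=1,$$

and let all other entries be zero. First restrict $X$ to the corner by two projections. We claim that its entrywise product with $H$ is

$$H\circ X=\sum_{r=0}^{tq^2}\mathcal K_r\Big(L_r'\,\mathcal K_r\big(L_r\,\mathcal K_r(X)\big)\Big).\tag{F.1}$$

An entry $(i,j)$ passes the first mask only for $r=\|i-j\|^2$. Multiplication by $L_r$ sends it to positions $(i',j)$ with $\|i'-i\|^2=4r$. The second mask requires $\|i'-j\|^2=r$. By the parallelogram law,

$$\|i+i'-2j\|^2=2r+2r-4r=0.$$

Thus only $i'=2j-i$ survives, with value $H_{ij}X_{ij}$. By the same argument, $L_r'$ and the last mask return this value to $(i,j)$ and nowhere else. This proves equation F.1. The program has length $2^{O(t)}$ and moderate gain.

*Permutations.* Write $d_0^2=2^\ell$, and index the corner positions by the binary digits of their row and column numbers. Every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ permutations, each exchanging some pairs of strings that differ only in one fixed bit (Beneš, 1964; Waksman, 1968). The recursive construction finds the factors in $O(\ell2^\ell)$ steps.

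Each factor has the form $H\circ X+H'\circ(JX)$ or $H\circ X+H'\circ(XJ)$. Here $H$ and $H'$ are complementary zero-one matrices, and the permutation matrix $J$ flips the bit. Thus any permutation, or partial permutation, of the positions takes $O(\ell)$ entrywise products. The gain at this level is 1.

*Sparse maps.* Regard the corner as a vector $y$ of length $2^\ell$. List the nonzero coefficients of $\mathcal M$ in order of their columns, and let coefficient $e$ lie in row $i(e)$ and column $j(e)$. Then

$$\mathcal M=G_1^T\Delta G_2,\qquad (G_1y)_e=y_{i(e)},\qquad (G_2y)_e=y_{j(e)},$$

where $\Delta$ is the diagonal matrix of the coefficients. Unused rows are zero.

The indices $e$ belonging to one column $j$ form an interval. To apply $G_2$, place $y_j$ at the start of this interval, add $-y_j$ just after its end if that position exists, and take prefix sums. The two placements are partial permutations. The prefix sum operator is $\prod_{k=0}^{\ell-1}(I+S^{2^k})$, where $S$ is the shift on vectors of length $2^\ell$. The matrix $G_1$ has the same form, followed by a permutation, and the transposes of all these factors are of the same types.

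Hence $\mathcal M$ takes $O(\ell)$ partial permutations and additions, and one entrywise product for $\Delta$. The gain at this level is $2^{O(\ell)}K^{O(1)}$, which is moderate. In all there are $O(\ell^2)$ entrywise products, so the length is $s=2^{O(t)}$. The explicit coefficient matrices have at most $s^2d^2=d_0^{2+o(1)}$ entries, which gives the time bound.
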